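\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\Ms}{\mathbf{S}}
\newcommand{\Mr}{\mathbf{R}}
\newcommand{\CX}{\mathrm{C}}
\newenvironment{pf}{\noindent\textbf{Proof. }}{\hfill$\Box$\medskip}

\title{CLEX with Any Number of Levels: Deterministic Routing at Asymptotically Optimal Bandwidth Despite Byzantine Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic routing algorithm for the CLEX topology with $n$ nodes, $1/s$ levels, and cliques of size $n^s\geq2$. If each node sends at most $\Ms$ and receives at most $\Mr$ messages, it takes $\BO(1/s+(\Ms+\Mr)/n^s)$ rounds, with an absolute constant. This is worst-case optimal for every $s$, constant or not. The bound of Lenzen and Wattenhofer is randomized and exponential in $1/s$. Our algorithm also withstands an adversary that corrupts, anew in every round, a small constant fraction of each node's links on each level. The bandwidth term then grows by a constant factor only, and the term $1/s$ by a factor $\BO(\log\log n)$. We assume synchronous rounds, known bounds on load and faults, and unrestricted local computation. The algorithm uses non-explicit tables, and its constants are large.
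\end{abstract}

\section{Introduction \& Related Work}

A supercomputer network should offer high bandwidth and small delays at moderate node degrees. To this end, Lenzen and Wattenhofer~\cite{clex} proposed the CLEX topology, which joins cliques of $n^s$ nodes in $1/s$ levels. Their main theorem states that, for constant $s$, a randomized algorithm completes point-to-point communication in
\[
\BO\big((\Ms+\Mr)/n^s+\log^*n^s-\log^*(n^s/\Mr)\big)
\]
rounds with high probability. As they point out, the hidden constant is exponential in $1/s$: each level calls the one below twice. Hence lowering the degree quickly ruins both delay and bandwidth.

Is this price inherent in the topology? Lenzen~\cite{lenzen} routes deterministically on a clique in $16$ rounds, which improves the base of the recursion but not its branching. On hypercubes, random intermediate destinations give optimal time and bandwidth~\cite{vb,valiant}; see~\cite{brsu} for the role of degree and adaptivity. Deterministic routing has proved harder. Multibutterflies~\cite{upfal} need expander wiring. Recursive Columnsort~\cite{columnsort} loses a factor polynomial in the number of dimensions. Sharesort, by Cypher and Plaxton~\cite{cp}, loses a factor $\log\log n$ on the hypercube even with precomputation. Local rules for general graphs lose polylogarithmic factors~\cite{hprsz}, and deterministic dynamic routing on the related semi-hypercubes loses a factor exponential in the number of levels in path length~\cite{hr}.

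A second concern is faults. The analysis in~\cite{clex} assumes reliable links and remarks that independent message loss can be handled. Fischer and Parter~\cite{fp} consider a much stronger adversary, which in each round corrupts a fraction of the links at every node of a clique. They simulate one reliable round deterministically in $\BO(\log n)$ rounds if the fraction is a small constant, and in $\BO(1)$ rounds if it is $\BO(1/\sqrt n)$. With randomization, they achieve $\BO(1)$ rounds if the fraction is $\exp(-\sqrt{\log n\log\log n})$, or if it is a small constant and the adversary is non-adaptive.

We improve the theorem of~\cite{clex} in both respects (Theorem~\ref{thm:main}).
\begin{itemize}
\item Without faults, $\Theta(1/s+(\Ms+\Mr)/n^s)$ rounds are necessary in the worst case and deterministically sufficient, for all $s$ and all loads. In the layout of~\cite{clex}, physical paths still have length $\BO(n^{1/3})$.
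\item With $\alpha n^s$ Byzantine links per node, level, and round, for a small constant $\alpha$, the term $1/s$ grows by a factor $\BO(\log\log n)$, and the bandwidth remains asymptotically optimal. If there are also at most $n^{(1-\varepsilon)s}$ such links, for constant $\varepsilon>0$, the entire bound remains optimal.
\item The round bounds persist with one outgoing long-range cable per node and level, even if whole cables fail. This needs a particular wiring and reliable clique links of capacity $1/s$ (Corollary~\ref{cor:cables}).
\end{itemize}

Two ideas drive the proofs. For routing, we send messages to hash values of their destinations, choosing the hash functions locally along the way. The choices have short descriptions. Thus only few destinations can end up in one place, and messages can continue in large blocks. For fault tolerance, we turn errors that hit different vectors in different places into errors that hit all vectors in the same places. Such errors do not accumulate when many vectors are added.

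Several ingredients are borrowed. Moving blocks is the shared key sorting of~\cite{cp}, combining equal requests is familiar from Ranade~\cite{ranade}, and our hash families are condensers and extractors, cf.~\cite{nz}. Coded two-hop transmissions are used in~\cite{fp}. We decode Tanner codes~\cite{tanner} in the manner of Z\'emor~\cite{zemor}, and our encoding circuit follows Spielman~\cite{spielman} and G\'al et al.~\cite{gal}.

\section{Topology and Routing Algorithms}
After fixing the model and the topology, we show how to communicate reliably on a single level. We then develop a sorting algorithm for an abstract machine, and finally run it on all levels concurrently.

\subsection{Model and Problem Formulation}
Let $k:=n^s\geq2$ and $L:=1/s$ be integers. We write $[k]:=\{0,\ldots,k-1\}$ and $b:=\lceil\log n\rceil$; logarithms are binary. A \emph{word} has $B\geq b$ bits. In each synchronous round, each link carries one word in each direction. Local computation is free. Tables obtained by the probabilistic method are independent of the input, so all nodes can find the same ones by exhaustive search.

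\begin{problem}[Point-to-Point Communication]\label{prob}
Each node is the source of at most $\Ms$ and the destination of at most $\Mr$ messages, each with a payload of one word. Initially only its source knows a message and its destination. All messages are to be delivered.
\end{problem}

As in~\cite{clex}, an estimate of the load is available: the nodes know some $h\in\BO(\Ms+\Mr)$ with $h\geq\max\{\Ms,\Mr\}$.

In each round, an omniscient adversary selects a set of links containing at most $f$ links of each level at each node. It replaces the words on these links arbitrarily. The nodes know $f$, but not the selected links. Throughout, $f\leq\alpha k$ for a sufficiently small absolute constant $\alpha>0$. We set
\[
\lambda:=1+\log\frac{\log k}{\log(k/\max\{f,1\})}.
\]
Thus $\lambda=1$ for $f=0$, $\lambda\leq1+\log(1/\varepsilon)$ for $f\leq k^{1-\varepsilon}$, and always $\lambda\leq1+\log\log k$.

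\subsection{Interconnection Network}
Unrolling the recursive definition in~\cite{clex} gives the following.

\begin{definition}[CLEX Graphs]
The nodes of $\CX(s,1/s)$ are the vectors $v\in[k]^L$. Level $1$ joins any two nodes that agree outside the first coordinate, including loops. On level $l\geq2$, a node with $(v_{l-1},v_l)=(a,x)$ is joined to the $k$ nodes obtained by replacing this pair by $(y,a)$, $y\in[k]$.
\end{definition}

Fix $a$ and the other coordinates. The level-$l$ links then form a complete bipartite graph between $X=\{(a,x)\mid x\in[k]\}$ and $Y=\{(y,a)\mid y\in[k]\}$. We call it a \emph{bundle}. On level $1$, each clique is a bundle with $X=Y$. On every level $l$, each node lies in one set $X$ and one set $Y$, and the sets $X$ are the lines along coordinate $l$.\footnote{We count parallel links separately. If they share a wire, serve odd and even levels in alternate rounds. This suffices because only consecutive levels share pairs of distinct nodes, and all bundles of a level will transmit in the same direction at any time.}

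\subsection{All-to-All Communication in a Bundle}
In an \emph{exchange of width $t$}, each $x\in X$ must convey $t$ words to each $y\in Y$. For $f=0$ this takes $t$ rounds, so let $f\geq1$. Letting each node play up to two roles, we may assume $|X|=|Y|=K:=2^{\lceil\log k\rceil}$. A simulated round takes four real rounds, and each role has $\BO(f)$ faulty links in it. This is at most $\eta K$, where $\eta:=\sqrt{f/k}$. By the choice of $\alpha$, we may take $\eta$ as small and $K$ as large as needed.

We view words as elements of $\mathbb F=\mathrm{GF}(2^B)$. For $N'\leq N\leq K$, the Reed--Solomon code $\mathrm{RS}(N,N')$ over $\mathbb F$ is linear, has length $N$ and dimension $N'$, and corrects up to $(N-N')/2$ errors. In an exchange of width one, each $x$ owns a \emph{row} in $\mathbb F^K$, and each $y$ needs a column of the resulting matrix. Direct transmission would suffice if the columns were codewords. To encode them, we need to add rows.

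Let $p$ be a power of two with $4\leq p\leq K/2$. Bipartite Ramanujan multigraphs exist for all degrees at least $3$ and all even numbers of vertices~\cite{mss}. Hence there is a $p$-regular bipartite multigraph $\Gamma$ with $K$ edges whose biadjacency matrix has second singular value at most $2\sqrt p$. Consider the edge labelings that lie in $\mathrm{RS}(K,3K/4)$ and restrict at every vertex to a word of $\mathrm{RS}(p,3p/4)$. These are $3K/4$ linear constraints, so this code can linearly encode a quarter of a row. We treat the four quarters separately.

Identify $Y$ with the edges of $\Gamma$. Let $\Gamma^*$ consist of $p$ disjoint copies of $\Gamma$, and let each node of $Y$ also play one left and one right vertex of $\Gamma^*$. The following procedure computes prescribed sums (\emph{outputs}) of given rows (\emph{inputs}).
\begin{enumerate}
\item The owner of each input encodes it and sends symbol $e$ to node $e$, for all $e\in Y$.
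\item Node $e$ sends all its symbols, as one \emph{parcel}, to the left endpoint of each copy of $e$.
\item Each left vertex decodes its $p$ symbols of each input. For each incident edge, it sends the decoded symbols of that edge as a parcel to the right endpoint.
\item Each right vertex decodes likewise and forms the sums. For each incident edge, a copy of some $e$, it sends the output symbols of that edge as a parcel to $e$.
\item For each output, $e$ sends the most frequent of its $p$ versions to the owner of the output, which decodes in $\mathrm{RS}(K,3K/4)$.
\end{enumerate}

\begin{lemma}\label{lem:sum}
Suppose there are at most $128K/p$ inputs and at most $128K/p$ outputs, each node of $X$ owns $\BO(1)$ of them, and each output is a sum of at most $p/\sqrt\eta$ inputs. Then all owners learn their outputs in $\BO(1)$ rounds.
\end{lemma}
\begin{pf}
In each of Steps 2--4, every node sends and receives $p$ parcels in a fixed pattern. By K\"onig's edge coloring theorem, the pattern splits into $p$ perfect matchings. Give each matching its own set of $K/p$ relays in $X$. Encode each parcel as $256$ words of $\mathrm{RS}(K/p,K/(2p))$ and send one symbol of each through each of its relays. This takes $\BO(1)$ rounds, in which $\BO(\eta K^2)$ symbols are corrupted. A parcel is decoded wrongly only if more than $K/(4p)$ of its symbols are corrupted. Call an edge of $\Gamma^*$ \emph{damaged} if this happens to one of its three parcels. Then an $\BO(\eta)$ fraction of the $pK$ edges is damaged.

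A left vertex is \emph{bad} if more than $p/16$ of its edges are damaged. A right vertex is bad if more than $p/16$ of its edges are damaged or lead to bad left vertices. By Markov's inequality, an $\BO(\eta)$ fraction of the vertices is bad. This set is common to all inputs.

Now fix an input $u$. A left vertex is \emph{$u$-bad} if more than $p/16$ of its symbols of $u$ were corrupted in Step~1. In each copy of $\Gamma$, these vertices form a set $U$ of density $\sigma\leq16\eta\leq1/32$. A right vertex $v$ is $u$-bad if its number $d_U(v)$ of edges to $U$ exceeds $p/16$. The singular value bound gives
\[
\sum\nolimits_v(d_U(v)-p\sigma)^2\leq4p|U|.
\]
Each $u$-bad $v$ contributes at least $(p/32)^2$. Thus only an $\BO(\eta/p)$ fraction of the right vertices is $u$-bad.

A vertex that is neither bad nor $u$-bad sees at most $p/8$ errors in $u$ and decodes correctly. Hence each output is returned wrongly on a fraction
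$\BO(\eta+(p/\sqrt\eta)\cdot\eta/p)=\BO(\sqrt\eta)$
of the edges of $\Gamma^*$. Taking the most frequent version at most doubles this fraction, and the last transmission adds $\eta$. The total is below $1/8$, so the owner decodes correctly.
\end{pf}

The fewer rows there are, the more of them can be added at once. We therefore use an encoding circuit that narrows quickly. Set $\rho_0:=1$, let $\theta_j$ be the largest power of two not exceeding $(\rho_j/\eta)^{1/6}$, and set $\rho_{j+1}:=\rho_j\theta_j$ and $m_j:=K/\rho_j$. Let $J$ be the first index with $m_J\leq\theta_J^2$. Since $\rho_{j+1}/\eta\geq(\rho_j/\eta)^{8/7}$ and $\rho_J/\eta\leq k^2$, we have $J\in\BO(\lambda)$.

\begin{lemma}\label{lem:code}
There are binary matrices $A_j$ and $H_j$ with at most $\theta_j^3$ ones per row such that
\[
E_J(x):=A_Jx,\qquad E_j(x):=A_j\big(x,E_{j+1}(H_jx)\big)\quad(j<J)
\]
defines maps $E_j:\mathbb F_2^{m_j}\to\mathbb F_2^{32m_j}$ taking every nonzero vector to one of weight at least $8m_j$.
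\end{lemma}
\begin{pf}
We use downward induction on $j$, writing $m=m_j$ and $\theta=\theta_j\geq2^{14}$. For $j<J$, take eight independent random partitions of the $m$ coordinates into parts of size $8\theta$. Let $H_j$ compute the parities of all $m/\theta$ parts. Suppose $x$ has weight $1\leq i\leq m/\theta^2$ and $H_jx=0$. Place the ones of $x$ one at a time. In each partition, at least half of them enter an occupied part, and each does so with conditional probability at most $16i\theta/m$. So such an $x$ of weight $i$ exists with probability at most
\[
(3m/i)^i\big(2^i(16i\theta/m)^{i/2}\big)^8\leq(3\cdot2^{24}/\theta^2)^i\leq4^{-i}.
\]
Fix $H_j$ for which there is no such $x$.

For $x\neq0$, the argument of $A_j$ now has weight at least $m/\theta^2$: either $x$ does, or $E_{j+1}(H_jx)$ does. For $j=J$ this is trivial. The argument has length at most $2m$; pad it with zeros to length $4m$. Let each row of $A_j$ add $\theta^3$ independent random positions. The result is $1$ with probability at least $(1-\exp(-\theta/2))/2\geq0.4$. By Hoeffding's inequality, fewer than $8m$ of the $32m$ results are $1$ with probability at most $\exp(-1.44m)<2^{-m}$. A union bound over $x$ completes the proof.
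\end{pf}

\begin{corollary}\label{cor:exchange}
An exchange of width $t$ takes $\BO(\lambda+t)$ rounds, from $X$ to $Y$ or from $Y$ to $X$.
\end{corollary}
\begin{pf}
View the exchange as $t$ matrices. We apply $E_0$ to each bit position of each column, so that every $H_j$ and $A_j$ forms sums of rows. For each intermediate vector of the circuit, assign its rows cyclically to $X$, matrix after matrix.

For index $j$, let $p$ be the least power of two with $p\geq\max\{4,\sqrt{\rho_j}\}$. Then $\theta_j^3\leq p/\sqrt\eta$ and $p\leq4\sqrt{\rho_j}\leq K/2$. A batch of $\lfloor\sqrt{\rho_j}\rfloor$ consecutive matrices has at most $32K/\sqrt{\rho_j}\leq128K/p$ inputs and at most as many outputs, $\BO(1)$ per node. By Lemma~\ref{lem:sum}, the encoding takes
$\sum_{j\leq J}\BO(1+t/\sqrt{\rho_j})=\BO(\lambda+t)$ rounds.

Finally, send the encoded columns directly, in $32$ rounds per matrix. Each suffers at most $32\eta K<4K$ errors and can be decoded. The other direction is symmetric.
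\end{pf}

\subsection{Sorting Short Keys}
A \emph{box} of dimension $D$ is an array of cells with addresses in $[k]^D\times[r]$, where $1\leq r\leq k$, ordered lexicographically. For $r=1$ it is a \emph{$D$-cube}. Each cell stores $\BO(1)$ words. A \emph{step} picks a coordinate and replaces the contents of each line along it by a function of these contents. The function may depend on the step and the line, but the sequence of coordinates is independent of the input. A \emph{record} is a payload with a header of $\BO(b)$ bits. Throughout, $D\leq3L$.

We use the following standard facts, cf.~\cite{book,ns}. The first three take $\BO(D)$ steps, also with $\BO(1)$ places for records in each cell.
\begin{enumerate}
\item[(F1)] Any permutation known to all cells can be performed. By K\"onig's theorem, it factors into a step along any one coordinate, permutations preserving that coordinate, and another such step. So the coordinates can be treated in any order, each at most twice.
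\item[(F2)] Prefix sums and broadcasts can be performed, also within segments.
\item[(F3)] Records can be moved to distinct targets if their order is preserved. Pack them by correcting their address digits to those of their ranks, least significant first. Records colliding after $j$ digits of a cube would have ranks congruent modulo $k^j$, yet come from positions less than $k^j$ apart. Unpacking is symmetric, and mixed radices make no difference.
\item[(F4)] A cube with $P^2$ cells, $P$ a power of $k$, sorts $P$ records in $\BO(\log_kP)$ steps by comparing all pairs.
\item[(F5)] The moves made in $t$ steps can be undone in $t$ steps if each record logs its former address digits. This needs $\BO(t\log k)$ bits.
\item[(F6)] For constant $c$, any $M\leq Q^c$ items can be sorted in $\BO(1)$ phases, each sorting $\BO(\lceil M/Q\rceil)$ fixed disjoint groups of at most $Q$ items. Indeed, Columnsort~\cite{columnsort} sorts $2^j$ items in four phases with groups of size $2^{\lceil(2j+1)/3\rceil}$. Pad $M$ to a power of two and iterate; for $2\leq Q<8$, $M$ is bounded.
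\end{enumerate}

\begin{lemma}\label{lem:small}
Let $c$ be constant, $\beta\leq b$, and $k^D\leq(k\beta)^c$. Then a $D$-cube with $\BO(1)$ records per cell can sort them by keys of $\BO(\beta)$ bits in $\BO(D)$ steps. Besides $\BO(1)$ records, a cell needs only $\BO(\beta)$ bits.
\end{lemma}
\begin{pf}
Let $Q$ be the largest power of $k$ not exceeding $\max\{k,\beta^{1/3}\}$. Then $k\beta\leq Q^7$. If $Q>k^D$, replace it by $k^D$. By (F1) and (F6), it suffices to sort $Q$ records on $Q$ cells in $\BO(\log_kQ)$ steps.

For $Q=k$ this is one step. Otherwise $Q^3\leq\beta$. Cut each key into $Q$ pieces, and give cell $j$ the $j$th piece of every key. This amounts to $Q$ concurrent fixed permutations of $\BO(\beta/Q)$-bit pieces. Each cell replaces its pieces by their ranks, giving equal pieces equal ranks. All $Q^2$ ranks fit into $\BO(\beta)$ bits and are broadcast. Now every cell knows the order of the keys, and (F1) applies.
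\end{pf}

A \emph{run} is a maximal interval of cells holding the same key. The next lemma is a form of shared key sorting~\cite{cp}, which we prove for general $k$.

\begin{lemma}\label{lem:runs}
For constant $\gamma>0$, a $D$-cube with $\BO(b)$-bit keys and $\BO(k^{(1-\gamma)D})$ runs can be sorted in $\BO(D)$ steps.
\end{lemma}
\begin{pf}
Let $g:=\lfloor\gamma D/4\rfloor$ and $P:=k^g$. If $g=0$, Lemma~\ref{lem:small} applies. Otherwise pad each run to a multiple of $P^3$, using (F2) and (F3). This gives $\BO(k^D)$ records in $P^{\BO(1)}$ blocks of $P^3$ equal keys. The padding is removed at the end. By (F6), it suffices to sort $P$ blocks on $P^4$ cells in $\BO(g)$ steps. Their ranks are found by (F4). It remains to apply one permutation $\pi$ to each of $P^3$ rows of length $P$, where every record knows its target.

Let $u$ be the least power of $k$ with $u\geq2\log P$. If $P\leq u^2$, use Lemma~\ref{lem:small}. Otherwise write positions in base $u$, where the leading digit may have a smaller range. A \emph{bin} consists of $u$ cells that differ in the last digit only. Each row first applies a fixed permutation of its own. Then, for each digit but the last in turn, every record moves to the bin in which this digit agrees with its target. The row \emph{fails} if a bin would get more than $6u$ records. Finally, the bins are sorted. Each digit is handled in subcubes of at most $u^2$ cells, so Lemma~\ref{lem:small}, (F2), and (F3) give $\BO(g)$ steps in total.

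Choose the rows' permutations independently and uniformly, and fix $\pi$. Suppose the digits treated so far have $A$ joint values. A given bin then holds the records that start in a certain set of $Au$ cells and have targets in a certain set of $P/A$ cells. There are $6u$ or more with probability at most
\[
\tbinom{Au}{6u}A^{-6u}\leq2^{-6u}\leq P^{-12}.
\]
Thus a row fails with probability at most $P^{-10}$. At least $P$ rows fail with probability at most $(P^3P^{-10})^P<1/P!$. Hence one choice of permutations makes fewer than $P$ rows fail for every $\pi$. We keep copies of the original records. Those of failed rows, at most $P^2$, are packed, sorted by row and target, and unpacked, using (F3) and (F4).
\end{pf}

It remains to create long runs. We may assume that $n$ is large, since otherwise Lemma~\ref{lem:small} sorts all cubes under consideration. Let $q=k^w$ be the least power of $k$ with $q\geq b^{400}$, and set $\delta:=1/100$ and $\epsilon:=q^{-1/10^4}$. By Lemma~\ref{lem:small}, subcubes of size $q^{\BO(1)}$ can be sorted in $\BO(w)$ steps. A \emph{tag} is a string of $6b$ bits.

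\begin{lemma}\label{lem:lists}
Every tag can be given a fixed nonempty list of at most $q^\delta$ numbers from $[q]$ with the following property. A cube of $G:=q^2$ cells holding distinct tags can, in $\BO(w)$ steps, select a list entry for all but $\epsilon G$ of them, such that no number is selected more than $q-1$ times.
\end{lemma}
\begin{pf}
\emph{Case 1: $q=k$.} Choose lists of $m:=\lfloor q^\delta\rfloor$ independent random entries. Let $\xi:=q^{-1/400}$ and $u:=\lceil\xi q\rceil$. The probability that the lists of some $u$ tags all avoid some $u$ numbers is at most $(2^{6b}q\exp(-\xi m))^u$. This is below one, as $\xi m\geq b^3/2$ and $q\leq2^b$. Fix lists for which it does not happen. Then any maximal matching between $q$ distinct tags and $[q]$ leaves fewer than $\xi q$ tags unmatched. In one step, $q-1$ of the cube's $q$ parallel lines compute such a matching. At most $\xi G+q\leq\epsilon G$ tags remain.

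\emph{Case 2: $q>k$.} Now $q<b^{800}$. We first shorten the tags, so that many hash functions can be tested at once. Let $\beta:=\lceil\sqrt b\rceil$, $\mu:=\lceil b^{1/8}\rceil$, and $m:=48\beta$. There are maps $\phi_1,\ldots,\phi_m$ from tags to $\{0,1\}^\beta$ such that
\begin{equation}\label{eq:condense}
\sum\nolimits_i|\phi_i(U)|\geq m|U|/2\quad\text{whenever }|U|\leq G.
\end{equation}
Indeed, for random maps and a set of size $u$, a violation requires half of the $mu$ values to repeat earlier ones. This has probability at most $2^{mu}(G/2^\beta)^{mu/2}\leq2^{-12bu}$, and there are at most $2^{6bu}$ such sets.

Concurrently for all $i$, sort the values of $\phi_i$, count equal ones, and undo the sort. By Lemma~\ref{lem:small}, this needs $\BO(m\beta)=\BO(b)$ bits per cell. If some value $\phi_i(x)$ of a tag $x$ occurs at most $\mu$ times, take the least such $i$ and give $x$ the \emph{name} $(i,\phi_i(x),j)$. Here $j\in[\mu]$ is its index among the occurrences. Names are distinct and have at most $2\beta$ bits. The set $U$ of unnamed tags has $|\phi_i(U)|\leq G/\mu$ for all $i$, so $|U|\leq2G/\mu$ by~\eqref{eq:condense}.

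For a set $W$ of at most $G$ names and a map $\psi$ from names to $[q]$, define the \emph{overflow} as
\[
\max_{Z\subseteq[q]}\big(|W\cap\psi^{-1}(Z)|-q|Z|\big).
\]
For random $\psi$, it exceeds $G/\mu$ with probability at most $2^q\exp(-2G/\mu^2)\leq\exp(-G/\mu^2)$, by Hoeffding's inequality. There are at most $2^{3\beta G}$ sets $W$. So there are $m':=3\beta\mu^2$ maps such that every $W$ has overflow at most $G/\mu$ under one of them.

We compute all $m'\in\BO(b^{3/4})$ overflows concurrently by sorting and counting, applying Lemma~\ref{lem:small} with $\BO(b^{1/4})$ bits per cell for each map. Under the best map, the first $q-1$ names with each value select that value. At most $3G/\mu+q\leq\epsilon G$ tags remain, since $\epsilon>b^{-0.08}$. The list of a tag consists of the images of its $m\mu$ possible names under all $m'$ maps. Its length is $\BO(b^{11/8})$, which is below $b^4\leq q^\delta$.
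\end{pf}

Let $D\geq1000w$, $e:=\lfloor D/8\rfloor$, and $d:=D-e$. View the $D$-cube as $k^e$ rows and $k^d$ columns, with one record per cell and keys in $[k^d]$. Among the $d$ digits of the column index, mark $T:=\lfloor d/w\rfloor-5$ \emph{windows} of $w$ digits each and $5w$ further \emph{scratch} digits. Write a key as $(y_1,\ldots,y_T,y_*)$ with $y_t\in[q]$ and $y_*\in[q^6]$.

Procedure \textsc{Gather} starts with all records \emph{active} and of weight one. In phase $t=1,\ldots,T$, each record that stays active receives a label $\sigma_t$. Its tag in this phase is
\[
(\sigma_1,\ldots,\sigma_{t-1},y_{t+1},\ldots,y_T,y_*).
\]
Labels will have at most $q^2$ values, so there are at most $k^{2d}\leq2^{6b}$ such tuples. A \emph{cluster} consists of the $q^6$ cells that agree outside window $t$ and the scratch digits. The value of window $t$ divides it into $q$ bins of $q^5$ cells. Each cluster does the following.
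\begin{enumerate}
\item Sort the active records by key. In each run, the first record takes over the total weight. The others become inactive, and each notes $t$ and the weight preceding it in the run.
\item Classify the active records by $y_t$ and by how often they have escaped so far (see Step~3). Cut each class into groups of $G$ records and a smaller remainder. Apply Lemma~\ref{lem:lists} to the tags of each group. Records in remainders select their first list entry.
\item A record that selected its $i$th entry, of value $a$, sets $\sigma_t:=i$ and moves to bin $(y_t+a)\bmod q$. Every other active record \emph{escapes} and sets $\sigma_t:=(\mathrm{escape},y_t)$. Escaping and inactive records fill the free cells.
\end{enumerate}
After phase $T$, an active record is \emph{exceptional} if it escaped more than $\delta T$ times. The procedure concludes as follows.
\begin{enumerate}
\item[4)] Sort each column by the \emph{short key} $(\sigma_1,\ldots,\sigma_T,y_*)$. Use one special value instead for all exceptional records, and another for all inactive ones.
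\item[5)] Make the columns contiguous by (F1). Sort the whole cube by the original keys using Lemma~\ref{lem:runs}, giving inactive records the key $k^d$.
\end{enumerate}
Let $\tau(j)$ be the number of steps that the algorithm below takes to sort a $j$-cube with keys in $\{0,\ldots,k^{\lceil j/2\rceil}\}$.

\begin{lemma}\label{lem:gather}
\textsc{Gather} sorts the records that stay active in $\tau(e)+\BO(D)$ steps. If the keys in each row are distinct, all records stay active.
\end{lemma}
\begin{pf}
The second claim holds because clusters lie within rows.

Let $z_t$ be the bin that an active record reaches in phase $t$. Window $t$ of its address keeps this value until Step~5. We claim that
\begin{equation}\label{eq:state}
(z_1,\ldots,z_t,\sigma_1,\ldots,\sigma_t,y_{t+1},\ldots,y_T,y_*)
\end{equation}
determines the key, by a rule independent of the row and the input. This is clear for $t=0$. For $t>0$, the tuple contains the tag of phase $t$. So $y_t$ either is part of $\sigma_t$ or equals $z_t$ minus a known list entry, modulo $q$. This recovers the tuple for $t-1$.

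The active records of a cluster share $z_1,\ldots,z_{t-1}$ and have distinct keys after Step~1. By the claim, those with equal $y_t$ have distinct tags, as Lemma~\ref{lem:lists} requires. Each of the at most $q^4$ groups sends at most $q-1$ records to a bin. The remainders contain at most $TqG\leq q^4$ records in total. Hence no bin is assigned more than $q^5$ records. A phase consists of Lemma~\ref{lem:lists} and $\BO(1)$ sorts, prefix sums, and order-preserving moves inside clusters. All phases together take $\BO(Tw)=\BO(D)$ steps.

The number of possible short keys with at most $\delta T$ escapes is at most
\[
2^Tq^{\delta T}q^{\delta T}q^6\leq q^{3\delta T+6}\leq k^{0.036D}<k^{\lceil e/2\rceil}-1.
\]
Number them in a fixed way. Then Step~4 takes $\tau(e)$ steps.

Let $N_j(t)$ count the active records with exactly $j$ escapes after phase $t$. At most an $\epsilon$ fraction of each class escapes, so $N_j(t)\leq N_j(t-1)+\epsilon N_{j-1}(t-1)$. Thus $N_j(T)\leq\binom Tj\epsilon^jk^D$. Since $wT\geq D/2$ and $q$ is large, the number of exceptional records is at most
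\[
(2\epsilon^\delta)^Tk^D\leq k^{(1-10^{-7})D}.
\]
By~\eqref{eq:state} for $t=T$, non-exceptional active records with the same column and short key have the same key. The number of runs in Step~5 is therefore at most $k^d(k^{\lceil e/2\rceil}+1)$ plus the number of exceptional records. So Lemma~\ref{lem:runs} applies with $\gamma=10^{-7}$.
\end{pf}

We need one more routine. Suppose each record in a $j$-cube names a subcube by its first $j'$ address digits, and no subcube is named more often than it has cells. \textsc{Deliver} sorts by the first $\min\{j',\lceil j/2\rceil\}$ of these digits, with empty cells last. It moves the records to the corresponding subcubes by (F2) and (F3), and recurses there. This takes at most
\begin{equation}\label{eq:deliver}
\sum\nolimits_{i\geq0}\tau(\lfloor j/2^i\rfloor)+\BO(j)
\end{equation}
steps, where $\tau(0)=0$.

The sorting algorithm uses Lemma~\ref{lem:small} if $D<1000w$. Otherwise it proceeds as follows.
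\begin{enumerate}
\item Run \textsc{Gather} with the pair (row, key) as key; it fits into $[k^d]$. By prefix sums, allot consecutive intervals of ranks to the active records according to their weights. Each takes the first rank of its interval.
\item Undo all moves. When the runs of Step~1 of phase $t$ reappear, the first record of each run broadcasts its rank. Each record deactivated there adds the weight it noted and takes the sum as its rank.
\item Run \textsc{Gather} with the rank modulo $k^d$ as key.
\item In each subcube of $k^e$ consecutive cells, \textsc{Deliver} each record to the cell given by its original row. Then swap the first $d$ and the last $e$ address digits.
\item Sort by the original keys using Lemma~\ref{lem:runs}.
\end{enumerate}

\begin{lemma}\label{lem:sort}
This algorithm sorts, and $\tau(D)\in\BO(D)$. Consequently, \textsc{Deliver} can be performed on any box of dimension $D$ in $\BO(D)$ steps.
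\end{lemma}
\begin{pf}
Undoing a merge splits an interval of ranks according to the weights that were merged. So Step~2 yields distinct ranks in $[k^D]$ that respect the order of the pairs (row, key). The rank modulo $k^d$ is thus a record's position in a sorted arrangement of its row. In Step~3, every key occurs exactly once per row, so the records of position $i$ end up in the $i$th subcube of $k^e$ cells. After Step~4 all rows are sorted. This leaves at most $k^e(k^{\lceil D/2\rceil}+1)$ runs for Step~5.

Assume $\tau(j)\leq cj$ for $j<D$. Steps 1, 2, and 3 each take $\tau(e)+\BO(D)$ steps. By~\eqref{eq:deliver}, Step~4 takes $2ce+\BO(D)$. Hence $\tau(D)\leq5cD/8+c'D$, with $c'$ independent of $c$. This is at most $cD$ for large enough $c$.

These counts do not depend on the size of the records, which we now bound. Whenever a recursive call starts, each cell holds just one record. A call in dimension $j$ adds $\BO(j\log k)$ bits to its header, and dimensions decrease geometrically along nested calls. A single log of all moves takes $\BO(\tau(D)\log k)$ bits. As $D\log k\leq3b$, every cell stores $\BO(1)$ words.

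For boxes with $r>1$, (F1) and (F6) reduce sorting $rk^j\leq k^{2j}$ records to $\BO(1)$ phases of sorting $j$-cubes.
\end{pf}

\subsection{Point-to-Point Communication}
A step on a box uses only one coordinate. To obtain the full bandwidth, we must keep all levels busy at once. We also want to use long links sparingly.

A \emph{layer} consists of $k$ cells at every node. It is an $(L+1)$-cube whose coordinate $0$ selects a cell within a node. Steps along coordinate $0$ are local. For a step along coordinate $l\geq1$, consider each bundle $(X,Y)$ of level $l$. Every node of $X$ sends its $c$th cell to the $c$th node of $Y$, which thereby holds a whole line. That node applies the function and returns the results. These are two exchanges of width $\BO(1)$.

Let $\ell:=\lceil L/2\rceil$. Call the levels $1,\ldots,\ell$ \emph{lower} and the others \emph{upper}. We run $H$ layers concurrently. They follow the same sequence of coordinates, except that layer $i$ cyclically shifts the lower coordinates by $i$, and likewise the upper ones. In any step, each level is then used by $\BO(1+H/L)$ layers. By Corollary~\ref{cor:exchange}, $\BO(L)$ steps of all layers take
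\begin{equation}\label{eq:layers}
\BO(L(\lambda+H/L))=\BO(\lambda L+H)
\end{equation}
rounds.

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha>0$ such that the following holds for all integers $n^s\geq2$, $1/s\geq1$, and $0\leq f\leq\alpha n^s$. Problem~\ref{prob} can be solved deterministically on $\CX(s,1/s)$, with $f$ Byzantine links per node, level, and round, in
\[
\BO\left(\frac\lambda s+\frac{\Ms+\Mr}{n^s}\right)
\]
rounds. If $f=0$, payloads are not coded and make $\BO(1/s)$ hops. If moreover level-$l$ links have length $\BO(n^{ls/3})$, as in~\cite{clex}, each payload travels distance $\BO(n^{1/3})$. All constants are absolute.
\end{theorem}
\begin{pf}
We may assume $h\geq k$. We will use $H\in\BO(h/k)$ layers.

First, any fixed permutation of all cells of all layers can be performed within the bound~\eqref{eq:layers}. It defines an $Hk$-regular bipartite multigraph between sending and receiving nodes. Split this into perfect matchings and give $k$ of them to each layer. Up to local rearrangements, each layer must now permute its own cells. By (F1), it can do so in its shifted order of coordinates.

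Suppose $h>n^2$. Each node orders its messages by destination and sends the $i$th one to node $i\bmod n$. An intermediate node gets at most $\lceil h/n\rceil$ messages from each source, and at most $h/n+n\leq2h/n$ for each destination. So two fixed permutations with $\BO(h)$ cells per node suffice.

Now suppose $h\leq n^2$. Choose $a$ with $k^a\leq h<k^{a+1}$. Set $r:=\lceil h/k^a\rceil$, $D:=L+a\leq3L$, and $H:=2rk^{a-1}\leq4h/k$. In the box $[k]^D\times[r]$, place the messages of node $v$ in the subbox whose first $L$ digits are $v$. By Lemma~\ref{lem:sort}, $\BO(L)$ steps deliver every message to the subbox of its destination.

Cut these steps into $\BO(1)$ \emph{epochs} of at most $\ell$ steps. During an epoch, the box falls into $k^{D-\ell}$ pieces of shape $[k]^\ell\times[r]$ that do not interact. Each layer consists of $k^{L-\ell}$ subcubes spanned by the coordinates $0,\ldots,\ell$. Each such subcube holds $\lfloor k/r\rfloor\geq k/(2r)$ pieces, side by side along coordinate $0$. Thus there is room for
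\[
Hk^{L-\ell}\cdot k/(2r)=k^{D-\ell}
\]
pieces. Before each epoch, a fixed permutation puts the pieces in place, oriented according to the shifts of their layers. A final one takes each subbox to its node. Applying~\eqref{eq:layers} a constant number of times proves the round bound.

Let $f=0$. Each of the $\BO(L)$ steps moves a payload over at most two links. Upper levels are used only by the $\BO(1)$ fixed permutations, so a payload crosses each of them $\BO(1)$ times. Its path has length
\[
\BO\Big(Lk^{\ell/3}+\sum\nolimits_{l>\ell}k^{l/3}\Big)=\BO(n^{1/3}),
\]
because $Lk^{-\lfloor L/2\rfloor/3}$ is bounded.
\end{pf}

\section{Performance Estimation}
We compare Theorem~\ref{thm:main} with the limits of the topology, and then reduce the number of long links. The comparison is asymptotic. We make no claim about systems of the sizes simulated in~\cite{clex}. Both lower bounds hold without faults, and also for randomized algorithms that succeed with probability $2/3$.

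\subsection{Dense Traffic}
Let each node with $v_L<\lfloor k/2\rfloor$ send $h$ random words to the node obtained by adding $\lfloor k/2\rfloor$ to $v_L$. At least $hn/3$ words must leave the set of senders. Only the at most $nk$ links of level $L$ change $v_L$. Hence $\Omega(h/k)$ rounds are needed, even with coding.

So the worst-case bandwidth per node is $\Theta(n^s)$ words per round, for any number of levels and with up to $\alpha n^s$ faults per node and level. By comparison, the recursion of~\cite{clex} passes the entire load through the cliques $2^{1/s-1}$ times. The number of tolerated faults is optimal up to a constant as well, since $f=2k$ permits cutting all links of level $L$.

\subsection{Light Traffic}
A link changes the number of nonzero coordinates by at most one. Thus a message from $(0,\ldots,0)$ to $(1,\ldots,1)$ needs $L$ rounds. Together with the previous bound, this gives the following.

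\begin{corollary}
Let $f\leq\alpha n^s$ and $\Ms=\Mr\geq1$. The worst-case round complexity of Problem~\ref{prob} on $\CX(s,1/s)$ is $\Theta(1/s+\Ms/n^s)$ if $f\leq n^{(1-\varepsilon)s}$ for a constant $\varepsilon>0$, or if $\Ms\geq\lambda n^s/s$.
\end{corollary}

For light traffic combined with more faults, our bounds differ by up to a factor $\BO(\lambda)$. We do not claim that this factor is necessary.

\subsection{Few Long-Range Links}
Lenzen and Wattenhofer suggest replacing the $k$ outgoing links of a node on each level $l\geq2$ by one \emph{cable} of capacity $k$, leading to one of their endpoints. They also suggest giving level $1$ a large share of the bandwidth. Our algorithm supports this for the following wiring.

On level $2$, the cable of a node replaces $(v_1,v_2)$ by $(v_2,v_1)$. On level $l\geq3$, it replaces $(v_{l-1},v_l)$ by $((v_l+v_1)\bmod k,\,v_{l-1})$. These maps are bijections, so degrees are below $k+2L$. We give clique links capacity $L$. The total bandwidth of a node thus remains $\BO(kL)$.

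\begin{corollary}\label{cor:cables}
Suppose that the clique links of this network are reliable. Let the adversary corrupt, in each round, at most $f\leq\alpha n^s$ of the cables of each level at each clique. Then the round bound of Theorem~\ref{thm:main} holds.
\end{corollary}
\begin{pf}
We simulate the bundles. For $l\geq3$, write nodes as $(v_1;v_{l-1},v_l)$. The link from $(c;a,x)$ to $(c;y,a)$ becomes the path through $(u;a,x)$ and $(u;y,a)$, where $u=(y-x)\bmod k$. On level $2$ we use the bundles $X=Y=\{(c,x)\mid x\in[k]\}$, which serve equally well for steps along coordinate $2$. The link from $(c,x)$ to $(c,y)$ becomes the path through $(y,x)$ and $(x,y)$.

Each path consists of a clique link, a cable, and a clique link. A cable lies on $\BO(k)$ paths, and a clique link on $\BO(1)$ paths per level. So one round on all levels is simulated in $\BO(1)$ rounds. Within a bundle, the links of a node use distinct cables of its clique. Hence $\BO(f)$ of them are faulty in a simulated round. After decreasing $\alpha$ by a constant factor, the proof of Theorem~\ref{thm:main} applies.
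\end{pf}

\section{Conclusion}
The exponential cost of additional levels is not inherent in CLEX. A deterministic algorithm achieves delay linear in the number of levels and a constant fraction of the best possible worst-case bandwidth. It retains this bandwidth when a small constant fraction of each node's links on each level is Byzantine, at the cost of a doubly logarithmic factor in delay. A practical version would need explicit hash families, efficient local computation, and much smaller constants. Failures of entire nodes are not covered by our analysis.

\end{document}
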